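# Gradient descent for nonlinear equations at singular zeros: a criterion for linear convergence and sharp rates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gradient descent method; Systems of nonlinear equations; Singular zeros; Convergence analysis

**Abstract.** Gradient descent with Hao's explicit stepsize converges linearly near a zero of a smooth map whose Jacobian has constant rank. We analyze the same iteration without the rank assumption, for maps between Euclidean spaces and for Fredholm maps between Hilbert spaces. Suppose that a smooth map $F$ vanishes to finite order $\nu$ at $x^*$, and that $\nu=1$ or $x^*$ is an isolated zero. We prove that convergence is uniformly linear near $x^*$ if and only if $\|F(x)\|\ge c\operatorname{dist}(x,F^{-1}(0))^\nu$. If $\|F(x)\|\ge c\|x-x^*\|^q$ with $q>\nu$, the error is $O(k^{-1/(2(q-\nu))})$, and $C^{\lceil q\rceil}$ regularity suffices. For integer $q$, neither the exponent nor the regularity can be improved in general. We also obtain local convergence at some power rate at possibly nonisolated zeros, for all analytic Fredholm maps and for all smooth Euclidean germs outside a set of infinite codimension.

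## 1. Introduction

Gradient descent (GD) is attractive for a large system $F(x)=0$ because it needs no linear solver. Hao [1] also avoids the line search, by choosing the stepsize that minimizes the linearized residual. The main theorem of [1] gives local linear convergence when $F$ is smooth and its Jacobian has constant rank near a zero. This excludes multiple roots, turning points and bifurcation points.

Related analyses also impose regularity. Neubauer and Scherzer [2,3] studied the same stepsize for ill-posed problems under the tangential cone condition, which fails at every isolated singular zero. Kaczmarz-type variants use that condition or a form of convexity [4,5], and the local theory of Polyak's stepsize in [6] assumes sharpness. Arguments based on the Łojasiewicz inequality [7,8] cover singular zeros, but they require a sufficient decrease of the residual, which the explicit stepsize does not enforce. Lai and Song [9] and Chzhen and Schechtman [10] treat nonmonotone subgradient sequences of definable functions with small prescribed steps. Davis, Drusvyatskiy and Jiang [11] obtain nearly linear convergence under fourth-order growth, with a different schedule of short and long steps.

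In this paper we leave the iteration of [1] unchanged and prove three results, in Euclidean spaces or for Fredholm maps.

- When the Jacobian is nonzero, or the zero is isolated and of finite order, we replace constant rank by a condition that is necessary and sufficient for uniform linear convergence (Theorem 3).
- At an isolated zero with growth exponent $q$, we give the optimal general rate under the optimal smoothness assumption (Theorem 2). At every singular zero of a smooth map with $q=2$ and nonzero Jacobian, the worst-case error has exact order $k^{-1/2}$.
- We prove convergence at a power rate for a class that contains smooth maps of constant rank, analytic Fredholm maps, and all smooth Euclidean germs outside a set of infinite codimension (Theorem 1).

The main tool is a Lyapunov function that behaves like $\frac12r^2\log(1/r)$ at distance $r$ from a zero. Its construction borrows from Parusiński [12] the use of the preparation theorem to lift vector fields. The lower bounds use a nonlinear form of Akaike's monotonicity argument [13].

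## 2. The problem setup and gradient descent method

Let $X$ and $Y$ be real Hilbert spaces; the setting of [1] is $X=\mathbb R^n$, $Y=\mathbb R^m$. Let $F$ be a $C^1$ map from a neighborhood of $x^*\in X$ to $Y$, with $F(x^*)=0$. Write $S=F^{-1}(0)$ and $J=\nabla F(x^*)$, and let $L\ge1$ bound $\|\nabla F\|$ near $x^*$. We call $F$ *Fredholm* if $J$ has a finite-dimensional kernel and a closed range of finite codimension. This is automatic in Euclidean spaces.

Put $\varphi=\|F\|$, $g=\nabla F^TF$ and $v=\nabla F\,g$, where $T$ denotes the adjoint. The GD method of [1] is

$$x^{k+1}=x^k-\eta(x^k)g(x^k),\qquad \eta=\frac{\langle v,F\rangle}{\langle v,v\rangle}=\frac{\|g\|^2}{\|v\|^2},\tag{1}$$

with $x^{k+1}=x^k$ if $g(x^k)=0$. A subscript $k$ denotes evaluation at $x^k$. Since $\|g\|^2=\langle v,F\rangle\le\|v\|\varphi$, the stepsize is defined whenever $g\ne0$. It minimizes $\|F-\eta v\|$, and

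$$\eta\ge\|\nabla F\|^{-2},\qquad \eta\|g\|^2\le\varphi^2.\tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on variable points or on the parameter $\Lambda\ge1$ used below.

### 2.1. Which zeros can be treated?

We call $x^*$ a *tame* zero if, near the origin of $\mathbb R^d\times W$ for some Hilbert space $W$,

$$F(\Phi(u,w))=A(u,w)\,(P(u),w).\tag{3}$$

Here $\Phi$ is a local $C^2$ diffeomorphism with $\Phi(0)=x^*$, the map $P$ is analytic with values in $\mathbb R^{d'}$, and $A$ is a $C^1$ family of bounded operators $\mathbb R^{d'}\times W\to Y$ with $A(0)$ bounded below. Neither $\Phi$ nor $A$ needs to be analytic. There are three main cases.

*Smooth Euclidean maps of constant rank.* The rank theorem gives $F(\Phi(u,w))=\Psi(w)$ for an immersion $\Psi$. Take $d'=0$ and $A=\int_0^1\nabla\Psi(sw)\,ds$.

*Analytic Fredholm maps.* We use the Lyapunov–Schmidt reduction. Let $W$ be the range of $J$, and let $\Pi_W,\Pi_{\ker J}$ be the orthogonal projections. Let $\Phi$ be the local inverse of $x\mapsto(\Pi_{\ker J}(x-x^*),\Pi_WF(x))$, and put $F_2=(I-\Pi_W)F\circ\Phi$. Then

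$$F(\Phi(u,w))=F_2(u,0)+\Big(I+\int_0^1\partial_wF_2(u,sw)\,ds\Big)w.$$

This is (3) with $P(u)=F_2(u,0)$ and $A(0)$ the identity of $W^\perp\times W$.

*Finitely determined smooth germs.* A $C^\infty$ germ $(\mathbb R^n,x^*)\to(\mathbb R^m,0)$ that is finitely determined for contact equivalence has the form (3) with $W=\{0\}$ and $P$ a polynomial. By Tougeron's theorem, the germs that are not finitely determined form a set of infinite codimension [14,15].

### 2.2. A Lyapunov function

For a scalar or vector $z$, let

$$\psi(z)=z\log\frac1{\|z\|},\qquad \omega(z)=\frac12\|z\|^2\log\frac1{\|z\|}+\frac14\|z\|^2,$$

both extended by zero at $0$. Then $\nabla\omega=\psi$. For $\|z\|\le\rho$ we have $\psi(z)=z\log(1/\rho)+O(\rho)$ and $\omega(z)=\frac12\|z\|^2\log(1/\rho)+O(\rho^2)$. Taking $\rho=\|z\|+\|h\|$ gives

$$\begin{aligned}\psi(z+h)&=\psi(z)+\psi(h)+O(\rho),\\ \omega(z+h)&=\omega(z)+\langle\psi(z),h\rangle+\omega(h)+O(\rho^2).\end{aligned}\tag{4}$$

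The first relation is the quasi-additivity familiar from Kalton and Peck [16]. For all $z,h$ we also have

$$\omega(z+h)\le\omega(z)+\langle\psi(z),h\rangle+\omega(h)+C\|h\|^2.\tag{5}$$

For $\|z\|\le2\|h\|$ this follows from (4). Otherwise $\nabla^2\omega\preceq\log(1/\|h\|)I$ on the segment $[z,z+h]$, and Taylor's formula applies.

Let $x^*$ be tame. Choose small closed balls $B\subset\mathbb R^d$ and $B_W\subset W$ centered at $0$, and put $\Omega=\Phi(B\times B_W)$ and $\iota(u)=\Phi(u,0)$. We may assume that $\operatorname{diam}\Omega\le1$, that $\Phi$ is bi-Lipschitz with Lipschitz derivative, that $A$ and $\nabla A$ are bounded, and that $\varphi\circ\Phi$ is comparable to $\|(P(u),w)\|$.

"Definable" will mean globally subanalytic. We use cell decomposition, dimension theory and polynomial boundedness for this class [17]. Setting $P=0$ outside a slightly larger ball makes $P$ definable.

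**Proposition 1.** *If $x^*$ is tame, there is a definable function $a:B\to(0,1/e]$ with the following property. For $p=\iota(u)$, $u\in B$, and $\Lambda=\log(1/a(u))$, there are $V:\Omega\to\mathbb R$ and $G:\Omega\to X$ with $V(p)=0$ such that, for all $x,y\in\Omega$,*

$$V(y)\le V(x)+\langle G(x),y-x\rangle+\omega(y-x)+\Lambda\|y-x\|^2,\tag{6}$$

$$\|G(x)-\psi(x-p)\|\le\Lambda\|x-p\|,\tag{7}$$

$$\|\nabla F(x)G(x)-\psi(F(x))\|\le\Lambda\varphi(x).\tag{8}$$

The proof needs two lemmas and the following theorem of Parusiński [12] and Lion and Rolin [18], in the form given in [19, Theorem 2.4].

**Preparation theorem.** *For a finite family of definable functions of $(y,t)\in\mathbb R^l\times\mathbb R$, there is a finite partition into definable graphs $\{y\in D,\ t=\theta(y)\}$ and bands $\{y\in D,\ \theta_-(y)<t<\theta_+(y)\}$, possibly with infinite ends, with the following property. Each band has a definable center $\theta:D\to\mathbb R$ whose graph is disjoint from it. On the band, each function of the family has the form*

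$$b_0(y)|t-\theta(y)|^{r_0}\,U(\phi_1,\dots,\phi_M),\qquad \phi_i=b_i(y)|t-\theta(y)|^{r_i}.\tag{9}$$

*The $b_i$ are definable, the $r_i$ are rational, $\phi=(\phi_i)$ is bounded, and $U$ is analytic and nonvanishing near the closure of the range of $\phi$.*

Let $\mathcal H$ be a finite family of definable functions on a Euclidean space. A curve $\gamma$, differentiable at $0$, is *$(\mathcal H,\Lambda)$-adapted* if, for each $h\in\mathcal H$, the function $h\circ\gamma$ is differentiable at $0$ and

$$|(h\circ\gamma)'(0)-\psi(h(\gamma(0)))|\le\Lambda|h(\gamma(0))|.\tag{10}$$

Let $\mathcal D(\mathcal H,u,\Lambda)$ be the set of velocities $\gamma'(0)$ of such curves with $\gamma(0)=u$. If $\mathcal H$ contains the indicator of a set, an adapted curve that starts in this set stays in it for a short time.

Call $\mathcal H$ *complete* if it contains the coordinate functions and the indicators of a finite partition into definable $C^1$ manifolds, on each of which all members of $\mathcal H$ are $C^1$. Every finite family lies in a complete one. For a complete family, $\mathcal D(\mathcal H,u,\Lambda)$ consists of the tangent vectors to the manifold through $u$ that satisfy the linear inequalities (10). It is therefore closed and convex, and for $u\in B$ its elements have norm at most $C\Lambda$.

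**Lemma 1.** *Let $\mathcal H$ be a finite family of definable functions on $\mathbb R^l$.*

*(a) There is a complete family $\mathcal H^+\supset\mathcal H$ such that, for all $u,u'$ and all $\zeta\in\mathcal D(\mathcal H^+,u,\Lambda)$, some $\zeta'\in\mathcal D(\mathcal H,u',C\Lambda)$ satisfies*

$$\|\zeta'-\zeta-\psi(u'-u)\|\le C\Lambda\|u'-u\|.\tag{11}$$

*(b) If $l\ge1$, there is a nonempty closed definable set $\Delta$ of dimension less than $l$, outside which every $h\in\mathcal H$ is $C^1$ and $\|\nabla h\|\le C|h|/\operatorname{dist}(\cdot,\Delta)$.*

**Proof.** (a) We first lift curves by one variable. Given a finite family on $\mathbb R^{l'}\times\mathbb R$, prepare it. Form a family on $\mathbb R^{l'}$ from the indicators of the bases $D$, the finite functions $\theta,\theta_\pm,b_i$, and the restrictions $h(y,\theta(y))$ to the graph pieces. Extend these by zero outside their bases.

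Let $y(s)$ be adapted to the new family with constant $\Lambda$, and let $t\in\mathbb R$. We claim that there is $t(s)$ with $t(0)=t$ such that $(y(s),t(s))$ is adapted to the given family with constant $C\Lambda$. If $(y(0),t)$ lies on a graph piece, take $t(s)=\theta(y(s))$. If it lies in a band, take

$$t(s)=\theta(y(s))+\tau|\tau|^{-s},\qquad \tau=t-\theta(y(0)).$$

This curve stays in the band for small $s$, and every power of $|t-\theta|$ satisfies (10) with constant $0$. For scalars, $\psi(h_1h_2)=h_1\psi(h_2)+h_2\psi(h_1)$, so the constants in (10) add under products. Hence each $b_i|t-\theta|^{r_i}$ satisfies (10). The $\phi_i$ are bounded, so their derivatives, and that of $U(\phi)$, are $O(\Lambda)$. Since $|U(\phi)|$ is bounded above and away from zero, $U(\phi)$ satisfies (10) with constant $C\Lambda$. The claim follows from (9).

Apply the claim $l$ times to the family on $\mathbb R^{2l}$ consisting of the functions $h(u')$, $h\in\mathcal H$, and the coordinates of $u'-u$. Let $\mathcal H^+$ be a complete family containing $\mathcal H$ and the resulting family on $\mathbb R^l$. Inequality (10) for the coordinates of $u'-u$, together with (4), gives (11).

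(b) This estimate is standard in the theory of Lipschitz stratifications. Differentiating (9) gives $|\partial_th|\le C|h|/|t-\theta(y)|$. Prepare in each variable in turn. Let $\Delta$ contain the graph pieces, the graphs of the centers, and the points near which some $h$ is not $C^1$. □

**Lemma 2.** *There are compact sets $\emptyset=Z_0\subset\dots\subset Z_N=\iota(B)$ such that each $M_j=Z_j\setminus Z_{j-1}$ is a $C^2$ manifold, with tangent spaces $T_x$, and the following holds. Put $Z_{N+1}=\Omega$, and put $T_x=X$ on $M_{N+1}=\Omega\setminus Z_N$. Let $d_j(x)=\operatorname{dist}(x,Z_{j-1})$, where $\operatorname{dist}(x,\emptyset)=1$.*

*There are closed convex sets $\mathcal A_j(x,\Lambda)\subset X$, increasing in $\Lambda$ and defined for $0\le j\le N+1$ and $x\in Z_N\cup Z_j$. The set $\mathcal A_{N+1}(x,\Lambda)$ consists of the vectors satisfying (8), and for $1\le j\le N+1$:*

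*(P1) If $z\in Z_N$, $G\in\mathcal A_{j-1}(z,\Lambda)$ and $x\in Z_N\cup Z_j$, then some $G'\in\mathcal A_j(x,C\Lambda)$ satisfies $\|G'-G-\psi(x-z)\|\le C\Lambda\|x-z\|$.*

*(P2) If $G\in\mathcal A_j(x,\Lambda)$ and $y\in M_j$, then $\operatorname{dist}(G+\psi(y-x),T_y)\le C\Lambda\|y-x\|$.*

*(P3) If $x\in M_j$, $G\in\mathcal A_j(x,\Lambda)$, $h\in T_x$ and $\|h\|\le\Lambda d_j(x)$, then $G+h\in\mathcal A_j(x,C\Lambda)$.*

*(P4) If $x\in M_j$ and $y\in Z_j$, then $\operatorname{dist}(y-x,T_x)\le C\|y-x\|^2/d_j(x)$.*

*Moreover, $0\in\mathcal A_0(\iota(u),\log(1/a_0(u)))$ for a definable function $a_0:B\to(0,1/e]$.*

**Proof.** *The sets.* Start with $E=B$ and $\mathcal H=\{P_1,\dots,P_{d'}\}$, and let $l=\dim E$. Up to a set of smaller dimension, $E$ is a finite union of sets $\Gamma\subset E$ of the following kind. After a permutation of coordinates, $\Gamma$ is the graph of a definable $C^2$ map $\xi$ with bounded derivative on an open set $D\subset\mathbb R^l$. To obtain these sets, split the smooth part of $E$ according to the largest Plücker coordinate of its tangent space and apply cell decomposition. For $l=0$ they are points.

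Treat the graphs one at a time. For each $\Gamma$, replace $\mathcal H$ by $\mathcal H_\Gamma=(\mathcal H\cup\{1_\Gamma\})^+$. If $l>0$, apply Lemma 1(b) to the functions $h(y,\xi(y))$, $h\in\mathcal H_\Gamma$, and to the entries of $\nabla\xi$, all extended by zero. Add $\partial D$ to the resulting set $\Delta$, and put

$$\Delta_\Gamma=\overline\Gamma\cap(\Delta\times\mathbb R^{d-l}).$$

This compact set contains $\overline\Gamma\setminus\Gamma$ and has dimension less than $l$. When all graphs have been treated, replace $E$ by the union of the sets $\Delta_\Gamma$ and the closure of the uncovered part of $E$. Repeat until $E$ is empty.

Number the graphs $\Gamma_1,\dots,\Gamma_N$ in reverse order of treatment. The set $E_j=\Gamma_1\cup\dots\cup\Gamma_j$ is compact, $\Delta_{\Gamma_j}\subset E_{j-1}$, and $E_N=B$. Put $\mathcal H_j=\mathcal H_{\Gamma_j}$ and $\mathcal H_0=\mathcal H_1^+$. For $j\le N$ define

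$$Z_j=\iota(E_j),\qquad \mathcal A_j(\iota(u),\Lambda)=\nabla\iota(u)\,\mathcal D(\mathcal H_j,u,\Lambda).$$

A constant curve proves the last assertion of the lemma, with

$$a_0(u)=e^{-1}\min\{|h(u)|^{\pm1}:h\in\mathcal H_0,\ h(u)\ne0\}.$$

*Properties (P1) and (P2).* The map $\Phi$ preserves estimates of the form (11). Indeed, let $b,b'\in B\times B_W$, $\|\zeta\|\le C\Lambda$, and $\zeta'=\zeta+\psi(b'-b)+O(\Lambda\|b'-b\|)$. Then

$$\begin{aligned}\nabla\Phi(b')\zeta'-\nabla\Phi(b)\zeta&=\nabla\Phi(b')\psi(b'-b)+O(\Lambda\|b'-b\|)\\&=\psi(\Phi(b')-\Phi(b))+O(\Lambda\|b'-b\|),\end{aligned}$$

because $\nabla\Phi$ is Lipschitz and $\Phi$ is bi-Lipschitz. So Lemma 1(a) gives (P1) for $j\le N$. It also gives (P2), since a curve in $\Gamma_j$ has velocity tangent to $\Gamma_j$.

For $j=N+1$, (P2) is trivial. For (P1), write $G=\nabla\iota(u)\zeta$ and $x=\Phi(u',w)$. Take $\zeta'$ from Lemma 1(a), and put $G'=\nabla\Phi(u',w)(\zeta',\psi(w))$. The distance estimate follows from (4) and the preceding display. By (3), (4), and (10) for the $P_i$,

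$$\nabla F(x)G'=A\,\psi\big((P(u'),w)\big)+O(\Lambda\varphi)=\psi(F(x))+O(\Lambda\varphi).$$

*Properties (P3) and (P4).* For $j=N+1$, (P4) is trivial and (P3) follows from $d_{N+1}(x)\le C\|w\|\le C\varphi(x)$. Both are trivial if $\Gamma_j$ is a point.

Otherwise let $x=\iota(y,\xi(y))\in M_j$ and $\delta=\operatorname{dist}(y,\Delta)$. A shortest segment from $y$ to $\Delta$ lifts to a path of length at most $C\delta$ that ends in $\Delta_{\Gamma_j}$. Thus $d_j(x)\le C\delta$.

The indicators in $\mathcal H_j$ are constant on $\Gamma_j$ near $(y,\xi(y))$, so $\Gamma_j$ lies locally in one manifold of the partition of $\mathcal H_j$. Each $h\in\mathcal H_j$ has derivative at most $C|h|/\delta$ along $\Gamma_j$ at this point. This proves (P3).

Finally, $\|\nabla^2\xi\|\le C/\delta$ on the ball of radius $\delta/2$ about $y$. Taylor's formula gives (P4) for the points of $\iota(\Gamma_j)$ over this ball. All other points of $Z_j$ are at distance at least $c\,d_j(x)$ from $x$, and for them (P4) is immediate. □

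**Proof of Proposition 1.** Redefine $T_p=\{0\}$. We construct $V$ and $G$ on $Z_j\cup\{p\}$ by induction on $j$. With a constant $\Lambda_j\le C\log(1/a_0(u))$, they will satisfy, for all $x,y$ in this set:

(i) $G(x)\in\mathcal A_j(x,\Lambda_j)$;

(ii) $\operatorname{dist}(G(x)+\psi(y-x),T_y)\le\Lambda_j\|y-x\|$;

(iii) inequality (6) with constant $\Lambda_j$.

At $j=N+1$ this proves the proposition, with $a$ an integer power of $a_0$, since (ii) with $y=p$ is (7). For $j=0$ take $V(p)=0$ and $G(p)=0$.

Suppose that (i)–(iii) hold on the compact set $Z=Z_{j-1}\cup\{p\}$ with constant $\Lambda$. Taking $x$ or $y$ equal to $p$ shows that $G$ and $V$ are bounded on $Z$. Let $\kappa=C_0\Lambda$, with $C_0\ge1$ fixed below, and extend $V$ by

$$V(x)=\inf_{z\in Z}Q_z(x),\qquad Q_z(x)=V(z)+\langle G(z),x-z\rangle+\omega(x-z)+\kappa\|x-z\|^2.$$

By (iii), this does not change $V$ on $Z$. For $x\in Z$ we keep $G(x)$. Then (iii) holds for all $y$ with constant $\kappa$, and (i) follows from (P1) with $z=x$.

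Now let $x\in M_j\setminus\{p\}$. Let $z_0$ be a nearest point of $Z$, and put $\delta=\|x-z_0\|\le d_j(x)$.

*Step 1: only nearby points matter.* Suppose that $Q_z(x)\le Q_{z_0}(x)$. Put $t=\|x-z\|$, $h_1=x-z_0$ and $h_2=z_0-z$, so that $\|h_1\|\le t$ and $\|h_2\|\le2t$. As $z_0$ is nearest, $h_1\perp T_{z_0}$. Hence (ii) gives

$$\langle G(z_0),h_1\rangle=0,\qquad |\langle G(z)+\psi(h_2),h_1\rangle|\le2\Lambda t^2.$$

Insert these into $Q_z(x)\le Q_{z_0}(x)$, and bound $V(z_0)$ by (iii) at $z$. Using (4), we obtain

$$\kappa(t^2-\delta^2)\le\omega(h_1)+\omega(h_2)+\langle\psi(h_2),h_1\rangle-\omega(h_1+h_2)+6\Lambda t^2\le(C+6\Lambda)t^2.$$

For a large absolute constant $C_0$, this forces $t\le2\delta$.

*Step 2: a candidate for $G(x)$.* For such a point $z$, put

$$G_1=\nabla Q_z(x)=G(z)+\psi(x-z)+2\kappa(x-z).$$

By (P1), some $G_2\in\mathcal A_j(x,C\Lambda)$ lies within $C\Lambda\delta$ of $G_1$. Add to $G_2$ the orthogonal projection of $G_1-G_2$ onto $T_x$, and call the result $G_3$. By (P3), $G_3\in\mathcal A_j(x,C\Lambda)$. The vector $G_1-G_3$ is orthogonal to $T_x$ and has norm at most $C\Lambda\delta$. Therefore

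$$|\langle G_1-G_3,y-x\rangle|\le C\Lambda\|y-x\|^2\qquad(y\in Z_j\cup\{p\}).$$

This follows from (P4) if $y\in Z_j$, and from $\|p-x\|\ge\delta$ if $y=p$. Applying (5) to $Q_z$, we get for these $y$

$$V(y)\le Q_z(x)+\langle G_3,y-x\rangle+\omega(y-x)+C\Lambda\|y-x\|^2.\tag{12}$$

For $y\in Z$ we have $\delta\le\|y-x\|$ and $\|y-z\|\le3\|y-x\|$. By (4),

$$G_3+\psi(y-x)=G(z)+\psi(y-z)+O(\Lambda\|y-x\|).$$

So $G_3$ satisfies (ii) for $y\in Z$, with constant $C\Lambda$.

*Step 3: passage to the limit.* Let $z$ run through a minimizing sequence for $V(x)$ with $Q_z(x)\le Q_{z_0}(x)$. The vectors $G_3$ are bounded; let $G(x)$ be a weak cluster point. Closed convex conditions pass to weak limits. Hence (i) holds, (ii) holds for $y\in Z$, and (12) becomes (iii).

The remaining case of (ii), with $y\in M_j\setminus\{p\}$ and any $x\in Z_j\cup\{p\}$, follows from (i) and (P2). □

## 3. Convergence analysis

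We first show that $V$ decreases along (1), whether or not the residual does. Three theorems follow: convergence at tame zeros, an explicit rate at isolated zeros, and the criterion for linear convergence. Write $\chi(r)=r^2\log(1/r)$.

**Lemma 3.** *Let $F(p)=0$, and let $\|\nabla F\|\le L$ on the ball of radius $R$ about $p$. Let $V,G$ satisfy $V(p)=0$, (6) and (7) on this ball. There is an integer $m_0=m_0(L,R)$ with the following property. Suppose that $\delta\le e^{-m_0\Lambda}$ and*

$$\langle G(x),g(x)\rangle\ge\tfrac34\chi(\varphi(x))\qquad\text{for }\|x-p\|\le2\delta.\tag{13}$$

*Put $r_k=\|x^k-p\|$. If $r_0\le\delta$, then for all $k$*

$$r_k\le2r_0,\qquad \tfrac25\chi(r_k)\le V_k\le\tfrac35\chi(r_k),\qquad V_{k+1}\le V_k-\tfrac18\eta_k\chi(\varphi_k),\tag{14}$$

*where the last term is zero if $\varphi_k=0$.*

**Proof.** Let $r=\|x-p\|$. Apply (6) from $p$ to $x$ and from $x$ to $p$, and use (7). This gives $|V(x)-\omega(x-p)|\le3\Lambda r^2$. For large $m_0$, we have $6\delta<R$ and the two-sided bound in (14) holds whenever $r\le6\delta$.

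Let $r\le2\delta$ and $\varphi>0$; then $g\ne0$ by (13). Put $t=\eta\|g\|$ and $\ell=\log(1/\varphi)\ge\log(1/r)-\log L$. By (2), (7) and (13), for large $m_0$,

$$t\le\frac{\varphi^2}{\|g\|}\le\frac{4\|G\|}{3\ell}\le2r.$$

Thus the next point $x^+$ is within $6\delta$ of $p$. Also $t^2\le\eta\varphi^2$ and $t^2\log(\varphi/t)\le t\varphi\le L\eta\varphi^2$. Now (6) gives, for large $m_0$,

$$V(x^+)-V(x)\le\eta\varphi^2\Big(-\frac34\ell+\frac{\ell+L}2+\frac14+\Lambda\Big)\le-\frac18\eta\varphi^2\ell.$$

Inductively, $V_{k+1}\le V_0$, so $\chi(r_{k+1})\le\frac32\chi(r_0)\le\chi(2r_0)$. As $\chi$ is increasing near $0$, we get $r_{k+1}\le2r_0$. □

**Theorem 1.** *Let $x^*$ be a tame zero. There are $\delta,\alpha,C>0$ such that, whenever $\|x^0-x^*\|\le\delta$, the iteration (1) converges to a zero $x^\infty$ of $F$, and*

$$\|x^k-x^*\|\le2\|x^0-x^*\|,\qquad \|x^k-x^\infty\|\le Ck^{-\alpha}\quad(k\ge1).$$

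**Proof.** Let $p=\iota(u')$ be a zero with $u'\in\frac12B$, and take $V,G$ from Proposition 1. By (8),

$$\langle G,g\rangle=\langle\nabla F\,G,F\rangle\ge\varphi^2(\log(1/\varphi)-\Lambda).$$

After increasing $m_0$, Lemma 3 therefore applies at $p$ with radius $\rho(u')=a(u')^{m_0}$. The function $\rho$ is positive and definable.

First take $p=x^*$. For small $\delta$, the first assertion of (14) keeps the $u$-coordinates of all iterates in $\frac14B$. The last assertion and (2) give $\sum_k\varphi_k^2\le C$.

Let $C_1$ be a Lipschitz constant of $\Phi$. For $s>0$ and $u\in\frac14B$, put

$$\varepsilon(u,s)=\inf\big\{\|u-u'\|+s:\ u'\in\tfrac12B,\ P(u')=0,\ C_1(\|u-u'\|+s)<\rho(u')\big\},$$

with $\inf\emptyset=1$. Let $\varepsilon(s)$ be the supremum of $\varepsilon(u,s)$ over the points with $\|P(u)\|\le s$.

We claim that $\varepsilon(s)\to0$ as $s\to0$. If $s_i\to0$ and $\|P(u_i)\|\le s_i$, then a subsequence of $u_i$ converges to a zero $u'$ of $P$. This $u'$ is eventually allowed in the infimum, which proves the claim. Since $\varepsilon$ is definable, there is $\alpha>0$ with $\varepsilon(s)<s^{2\alpha}$ for small $s$.

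For each $k$, some $i\le k$ has $\varphi_i\le Ck^{-1/2}$. Writing $x^i=\Phi(u,w)$, we have $\|P(u)\|+\|w\|\le s$ with $s=C'k^{-1/2}$. For large $k$ there is consequently a zero $p=\iota(u')$ with

$$\|x^i-p\|\le\min\{\rho(u'),C_1s^{2\alpha}\}.$$

By Lemma 3, all later iterates lie within $Ck^{-\alpha}$ of $p$. So the sequence is Cauchy and has the stated rate. Its limit is a zero because $\varphi_k\to0$. □

At an isolated zero, a growth condition and finitely many derivatives replace tameness, and the exponent becomes explicit.

**Theorem 2.** *Let $1\le\nu\le q$, and let $F$ be Fredholm and of class $C^{\lceil q\rceil}$. Suppose that, near $x^*$,*

$$\|F(x)\|\ge c\|x-x^*\|^q,\qquad \|\nabla F(x)\|\le C\|x-x^*\|^{\nu-1}.$$

*Then there are $C'>0$ and $\theta\in(0,1)$ such that, for all $x^0$ near $x^*$ and all $k\ge1$,*

$$\|x^k-x^*\|\le\begin{cases}C'\theta^k\|x^0-x^*\|,&q=\nu,\\ C'k^{-1/(2(q-\nu))},&q>\nu.\end{cases}$$

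**Proof.** Let $\widetilde F$ be the Taylor polynomial of $F$ at $x^*$ of degree $\lceil q\rceil$. It is analytic and Fredholm, so Proposition 1 provides $V,G$ for $\widetilde F$ at $p=x^*$. With $r=\|x-x^*\|\to0$,

$$F-\widetilde F=o(r^q)=o(\varphi),\qquad (\nabla F-\nabla\widetilde F)G=o(r^q\log(1/r))=o(\varphi\log(1/\varphi)).$$

Here we used (7) and $cr^q\le\varphi\le Lr$. Inequality (8) for $\widetilde F$ now gives $\langle G,g\rangle=(1+o(1))\chi(\varphi)$. So Lemma 3 applies to $F$ with a small $\delta$.

Put $\mu=q-\nu$. By (2), $\eta\varphi^2\ge cr^{2\mu+2}$, and (14) yields

$$V_{k+1}\le(1-cr_k^{2\mu})V_k.\tag{15}$$

If $\mu=0$, the result follows from (14), (15) and $\log(1/r_k)\ge\frac12\log(1/r_0)$.

Let $\mu>0$, and suppose that $r_i\le s\le\delta$. Then $V_i\le\frac35\chi(s)$, while $V_k\ge\frac1{10}\chi(s)$ as long as $r_k>s/2$. By (15), the distance falls to $s/2$ within $Cs^{-2\mu}$ further steps. Summing over $s=2^{-j}\delta$ shows that distance $s$ is reached within $Cs^{-2\mu}$ steps in total. By Lemma 3, the distance stays at most $2s$ afterwards. □

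We say that GD *converges uniformly linearly at $x^*$* if there are $C>0$ and $\theta\in(0,1)$ such that, for all $x^0$ near $x^*$, the iterates are defined and

$$\operatorname{dist}(x^k,S)\le C\theta^k\operatorname{dist}(x^0,S)\qquad(k\ge0).$$

The *order* of $F$ at $x^*$ is the degree of the first nonzero term in its Taylor expansion. In particular, the order is $1$ exactly when $J\ne0$.

**Theorem 3.** *Let $F$ be smooth and Fredholm, of finite order $\nu$ at $x^*$. Assume that $\nu=1$ or that $x^*$ is an isolated zero. Then GD converges uniformly linearly at $x^*$ if and only if, for some $c>0$,*

$$\|F(x)\|\ge c\operatorname{dist}(x,S)^\nu\qquad\text{near }x^*.\tag{16}$$

*Moreover, suppose that $J\ne0$ and $\ker J\ne\{0\}$. Then there is $c'>0$ such that every neighborhood of $x^*$ contains, for each large $k$, a point $x^0$ with $\|x^k-x^*\|\ge c'k^{-1/2}$.*

**Proof.** Take $x^*=0$. When $J\ne0$, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme points of the nonzero spectrum of $J^TJ$.

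*Step 1: sufficiency.* For $\nu\ge2$, apply Theorem 2 with $q=\nu$. For $\nu=1$ we use the classical Kantorovich comparison.

Choose $z\in S$ with $\|x-z\|\le C\varphi(x)$. As $x\to0$, we have $F(x)=y+o(\varphi)$, where $y=J(x-z)$ lies in the range of $J$. Hence $\|g\|\ge c\varphi$ and $v=JJ^Ty+o(\varphi)$. By (2), the step has length $O(\varphi)$, so $F(x^+)=F-\eta v+o(\varphi)$. Comparing the minimizing stepsize $\eta$ with $2/(\lambda_{\max}+\lambda_{\min})$ gives

$$\varphi(x^+)\le\Big(\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}+o(1)\Big)\varphi(x).\tag{17}$$

The step lengths thus sum to $O(\varphi_0)$, so the iterates stay near $0$ and converge. Since $\varphi$ is comparable to $\operatorname{dist}(\cdot,S)$, convergence is uniformly linear.

*Step 2: slow starting points when $\nu=1$.* Put $K=\ker J$, $H=J^TJ$ and $\lambda=\lambda_{\min}$. If $K=\{0\}$, then (16) holds and nothing remains to be proved. Otherwise we use

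$$g(x+h)=g(x)+\nabla F(x)^T\nabla F(x)h+O\big((\varphi(x)+\|h\|)\|h\|\big).\tag{18}$$

Let $u\in K$ have small norm $r>0$. On the ball of radius $2r$, (18) gives $g(x+h)-g(x)=Hh+O(r\|h\|)$. Also $F(u)$ and $g(u)$ are $O(r^2)$. Since $H$ is invertible on $K^\perp$, the map

$$z\mapsto z-H^{-1}\Pi_{K^\perp}g(u+z)$$

is a contraction of the ball of radius $r$ in $K^\perp$. Its fixed point $z(u)$ is $O(r^2)$.

At $\bar x(u)=u+z(u)$, the gradient $\bar g$ lies in $K$ and the residual $\bar\varphi$ is $O(r^2)$. From $\|\bar g\|^2=\langle(\nabla F(\bar x)-J)\bar g,F(\bar x)\rangle$ we get $\|\bar g\|\le Cr\bar\varphi$.

If $\bar g=0$, take the stationary point $x^0=\bar x$. Otherwise fix a unit vector $h\in K^\perp$. For $0\le s\le4\|\bar g\|/\lambda$, the gradient

$$g(\bar x+sh)=\bar g+sHh+O(rs)$$

does not vanish. Its Rayleigh quotient for $\nabla F^T\nabla F$ is $1/\eta$. This quotient is $o(1)$ at $s=0$ and at least $\frac{16}{17}\lambda-o(1)$ at the other end. Choose $x^0$ on the segment with $1/\eta_0=\lambda/2$. In both cases,

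$$\|x^0\|=r+O(r^2),\qquad \varphi_0=(1+O(r))\bar\varphi=O(r^2),\qquad \|g_0\|\le Cr\varphi_0.\tag{19}$$

*Step 3: the stepsizes stay bounded.* We claim that, for a small $c_0>0$ and all $k\le c_0r^{-2}$,

$$\|x^k-x^0\|\le\min\{r/4,\ C^kr\varphi_0\}.\tag{20}$$

This is clear for a stationary start. Otherwise put

$$H_k=\nabla F(x^k)^T\nabla F(x^k),\quad e_k=\frac{g_k}{\|g_k\|},\quad b_k=(\eta_k^{-1}I-H_k)e_k,\quad t_k=\eta_k\|g_k\|.$$

Then $b_k\perp e_k$, so $\|b_k\|^2\le\|H_ke_k\|^2\le L^2/\eta_k$. The number $\lambda/2$ is at distance $\lambda/2$ from the spectrum of $H$, so $\|b_0\|\ge\lambda/3$ for small $r$.

Suppose that $\|b_k\|\ge\lambda/4$, $\varphi_k\le\varphi_0$ and $\|x^k-x^0\|\le r/4$. Then $\eta_k\le C$ and $t_k\le C\varphi_k\le Cr^2$. By (18), $g_{k+1}=t_k(b_k+O(r^2))$. Thus

$$0<\|g_{k+1}\|\le C\|g_k\|,\qquad e_{k+1}=\frac{b_k}{\|b_k\|}+O(r^2),\qquad H_{k+1}=H_k+O(r^2).$$

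Using $H_ke_k=\eta_k^{-1}e_k-b_k$ and $\eta_{k+1}^{-1}\le L^2$, we obtain

$$\|b_{k+1}\|\ge\langle b_{k+1},e_k\rangle=\eta_{k+1}^{-1}\langle e_{k+1},e_k\rangle-\langle e_{k+1},H_{k+1}e_k\rangle\ge\|b_k\|-Cr^2.$$

Without the error term, this is Akaike's monotonicity [13]. Furthermore,

$$\varphi_{k+1}^2\le\varphi_k^2-t_k^2/\eta_k+C\varphi_kt_k^2\le\varphi_k^2-ct_k^2.$$

By Cauchy–Schwarz, $\sum_{i\le k}t_i\le C\sqrt{k+1}\,r^2$. For small $c_0$, the three hypotheses therefore persist up to $k=c_0r^{-2}$. This gives the first bound in (20). The second follows from (19) and $t_i\le C\|g_i\|\le C^{i+1}\|g_0\|$.

Taking $r=(c_0/k)^{1/2}$ proves the last assertion of the theorem.

*Step 4: necessity when $\nu=1$.* Put $\bar x(0)=0$, and suppose first that $F(\bar x(u))=0$ for all small $u\in K$. For small $x$ and $u=\Pi_Kx$, we have $x-\bar x(u)\in K^\perp$. Hence

$$\|F(x)\|=\|F(x)-F(\bar x(u))\|\ge c\|x-\bar x(u)\|,$$

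which gives (16).

So if (16) fails, there are arbitrarily small $u$ with $\varphi_0>0$. Since $\varphi_0\le L\operatorname{dist}(x^0,S)$, (20) shows that, for any fixed $k$ and sufficiently small such $u$,

$$\operatorname{dist}(x^k,S)\ge\tfrac12\operatorname{dist}(x^0,S)>0.$$

This excludes uniform linear convergence.

*Step 5: necessity when $\nu\ge2$.* Now $J=0$, so $X$ and $Y$ are finite-dimensional. Let $F_\nu$ be the leading homogeneous part of $F$. The zero is isolated, so the failure of (16) means that $F_\nu(p)=0$ for some unit vector $p$.

Consider (1) for $F_\nu$. If $y$ maximizes $\|F_\nu\|$ on the unit sphere, the gradient at $y$ is radial. Euler's identity then shows that the orbit of $y$ is $(1-1/\nu)^iy$, along which the gradient never vanishes. The iteration map is rational. Hence, for fixed $k$, the starting points whose first $k$ gradients are nonzero form a nonempty Zariski open set, which is dense.

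Choose $y^0$ in this set close to $p$. Theorem 1, applied to $F_\nu$ at $p$, allows us to arrange $\|y^0\|\le9/8$ and $\|y^k\|\ge3/4$.

As $s\to0^+$, the maps $s^{-\nu}F(s\,\cdot)$ converge to $F_\nu$ in $C^1$ on compact sets. Iteration (1) commutes with rescaling of $x$ and is unchanged by rescaling of $F$. Thus the iterates for $F$ from $x^0=sy^0$ satisfy $x^k/s\to y^k$. For small $s$ we get $\|x^k\|\ge\frac12\|x^0\|$. Since $k$ was arbitrary, convergence is not uniformly linear. □

**Remark.**

- Constant positive rank implies (16) with $\nu=1$, so Theorem 3 contains the linear convergence result of [1]. When the solution set has positive dimension, the limit need not be $x^*$. Estimate (17) replaces the residual factor $(1-\lambda_{\min}^4/\lambda_{\max}^4)^{1/2}$ of [1] by the Kantorovich factor.
- At an isolated zero of a smooth Fredholm map with $J\ne0$, there is a gap. Either $J$ is injective and convergence is linear, or the worst-case error is at least of order $k^{-1/2}$. By Theorem 2, this order is exact in the singular case whenever $\|F(x)\|\ge c\|x-x^*\|^2$.
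- The lower bounds concern the worst starting point, which may depend on $k$. Individual orbits can be faster.

## 4. Examples

The examples below are verified analytically. The first applies the theorems, and the others show their limits.

### 4.1. A resonant boundary value problem

Write $-y''-\pi^2y+y^2=0$, $y(0)=y(1)=0$, as

$$F(y)=y+(-D^2)^{-1}(y^2-\pi^2y)=0$$

on $H_0^1(0,1)$, with inner product $\int y'z'$. This map is analytic and Fredholm. At $y=0$ the kernel is spanned by $\phi(t)=\sin\pi t$.

For $y=s\phi+z$ with $z\perp\phi$, we have $\|F(y)\|\ge c\|z\|-C\|y\|^2$ and

$$\langle F(y),\phi\rangle=\int_0^1y^2\phi\ge cs^2-C\|z\|^2.$$

Together these give $\|F(y)\|\ge c\|y\|^2$ near $0$. By Theorems 2 and 3, GD converges from every small starting function, and its worst-case error has exact order $k^{-1/2}$.

### 4.2. An example attaining the rate of Theorem 2

For integers $1\le\nu<q$, let $F(u,w)=(u^q,\ u^{\nu-1}w,\ w^q)$. This map satisfies the hypotheses of Theorem 2. For small $u>0$, put $h=u^{2(q-\nu)}$ and $\tau=w/(quh)$. Uniformly for $\frac12\le|\tau|\le2$,

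$$g=qu^{2q-1}\big(1+O(h),\ \tau+O(h)\big),\qquad \eta=u^{2-2\nu}(1+\tau^{-2})(1+O(h)).$$

One step therefore gives

$$u^+=u(1+O(h)),\qquad \tau^+=-\tau^{-1}(1+O(h)).$$

Starting from $\tau_0=1$, the bounds $\frac12\le|\tau_k|\le2$ and $\frac12u_0\le u_k\le2u_0$ persist for $k\le cu_0^{-2(q-\nu)}$. So the worst-case error is at least $ck^{-1/(2(q-\nu))}$.

### 4.3. An example with less smoothness

For an integer $q\ge2$, let $F(x)=x^q(2+\sin(3q\log|x|))$ and $F(0)=0$. This function is $C^{q-1}$, and its derivative of order $q-1$ is Lipschitz. It satisfies both inequalities of Theorem 2 with $\nu=q$. However,

$$F'(x)=qx^{q-1}\big(2+\sin(3q\log|x|)+3\cos(3q\log|x|)\big)$$

vanishes at nonzero points accumulating at $0$. These are stationary points of (1) that are not solutions, and the steps from nearby points are arbitrarily long. So $C^q$ cannot be weakened to $C^{q-1,1}$.

### 4.4. An example with positive dimensional solutions

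For an integer $l\ge2$, consider the single equation

$$F(u,w)=23u^{4l}w-10u^{2l}w^3+3w^5=0.$$

Since $\partial_wF\ge c(u^{4l}+w^4)$, the solution set is $\{w=0\}$. The order at the origin is $5$, condition (16) holds, and $\|\nabla F\|\ge c|F|^{4/5}$. None of these exponents depends on $l$.

Let $\mathcal N$ be the Newton map of $23z-10z^3+3z^5$. It satisfies $\mathcal N(\pm1)=\mp1$ and $\mathcal N'(\pm1)=0$. For small $u>0$ and $z=w/u^l$ near $\pm1$, one step of (1) gives

$$u^+=u(1+O(u^{2l-2})),\qquad z^+=\mathcal N(z)+O(u^{2l-2}).$$

Start with $u_0>0$ small and $z_0$ near $1$. Theorem 1 keeps $u_k$ small, so $|z_k|$ stays near $1$. The limit is a zero, so $w_k\to0$ and hence $u_k\to0$.

Each step increases $u^{-(2l-2)}$ by at most a constant. Therefore

$$u_k\ge ck^{-1/(2l-2)},\qquad \operatorname{dist}(x^k,S)\ge ck^{-l/(2l-2)}$$

for an open set of starting points. Thus Theorem 3 does not extend to all nonisolated zeros with $J=0$. Also, unlike the rates in [8], the exponent in Theorem 1 has no positive lower bound in terms of the error-bound or Łojasiewicz exponent alone.

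## 5. Conclusions

The explicit stepsize of [1] does not need a rank condition for local convergence. It converges at a power rate near every tame zero, and at an explicit, generally optimal rate near isolated zeros of sufficiently smooth Fredholm maps with a finite growth exponent. When the Jacobian is nonzero, or the zero is isolated and of finite order, condition (16) determines exactly when convergence is uniformly linear. We have not characterized linear convergence at nonisolated zeros with vanishing Jacobian, where Section 4.4 shows that attracting cycles play a role. The stochastic variant of [1] and the rate from typical starting points are also not treated here.
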